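```latex
\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\title{Approximate primal solutions from a number of Lagrangian\\ minimizations nearly linear in the primal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual cutting-plane methods solve a convex program to high accuracy with a number of Lagrangian minimizations proportional to the number of constraints. We show that the number of variables can take its place, even when the constraints are nonlinear and their subgradients are unavailable. Consider a problem with $n$ variables and $m$ constraints whose functions are convex and Lipschitz on a bounded convex set containing the Lagrangian minimizers. We give a deterministic method that reduces a penalized duality gap to a relative accuracy $\eps$ in $O(n\ell^2\log(nm\ell))$ iterations, where $\ell=\log(200n/\eps)$. Each iteration minimizes the Lagrangian once, and evaluates the objective and the constraints at that minimizer and at one weighted average of earlier minimizers. No smoothness, strong convexity, or constraint qualification is needed. When the set constraint is accessible only through the Lagrangian, we prove that the dependence on $n$ is optimal for deterministic methods up to logarithmic factors. For strongly convex objectives, we also give a randomized method that uses only values and gradients of the dual function, and whose expected number of calls is $n^2$ times logarithmic factors. All bounds count oracle calls, not arithmetic operations.
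\end{abstract}

\noindent\textbf{Key words.} dual optimization, primal recovery, nonlinear constraints, oracle complexity

\section{Introduction}

A dual method handles the constraints of a convex program by pricing them. It chooses multipliers, obtains a minimizer of the Lagrangian, observes the constraint values there, and revises the multipliers. The party that sets the prices needs neither derivatives of the problem functions nor a description of the set over which the Lagrangian is minimized. What the user wants in the end is a primal point that is nearly feasible and nearly optimal. The basic question is how many Lagrangian minimizations it takes to find one.

The known answers are mainly of two kinds. Bounds of the first kind depend weakly on the problem size and polynomially on the inverse accuracy $1/\eps$. They cover averages of Lagrangian minimizers in subgradient and multiplicative weights methods \cite{Nedic09,PST95,GK96}. For strongly convex objectives they also cover the last minimizer \cite{LJ,NP16,KF16}. In particular, Lu and Johansson \cite{LJ} admit nonlinear inequality, linear equality, and set constraints together, and obtain primal rates $O(1/\sqrt{k})$ and $O(1/k)$ for the projected and fast dual gradient methods. Bounds of the second kind are logarithmic in $1/\eps$. They come from cutting-plane methods in the space of multipliers \cite{NOR10}, and they grow at least linearly with the number of constraints.

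Neither kind is satisfactory when high accuracy is required and the constraints far outnumber the $n$ variables, as in scenario approximations and discretized semi-infinite programs. If the constraints are linear, the multipliers affect the minimizer only through a vector in $\R^n$, so the large dual dimension is an artifact. For the nonlinear constraints of \cite{LJ} this reduction fails, since the dual gradients may span the whole space of multipliers. Some optimal multiplier has at most $n+1$ nonzero entries, but its support is unknown.

This paper shows that the primal dimension nevertheless governs the complexity. Our main result, Theorem~\ref{thm:main}, is a method whose iteration count is $n$ times logarithmic factors in $n$, the number of constraints, and the accuracy. It assumes convexity and Lipschitz continuity on a bounded convex set containing the Lagrangian minimizers. The Lipschitz constant and the diameter appear only inside logarithms. The method uses both kinds of approximate primal solution that are compared in \cite{LJ}. In each iteration it computes one Lagrangian minimizer and one weighted average of earlier minimizers, and it reads the function values at both.

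Three results complement this one. For strongly convex objectives, the evaluations at averages can be dropped at the cost of randomization and of replacing $n$ by $n^2$ (Theorem~\ref{thm:pure}). For deterministic methods that see the set constraint only through the Lagrangian, a linear dependence on $n$ is unavoidable (Theorem~\ref{thm:lower}). Finally, the main theorem remains true for an oracle that only satisfies an aggregated constraint, and for that oracle the evaluations at averages can reduce the number of calls exponentially (Proposition~\ref{pro:weak}). These are statements about information. Our methods solve expensive auxiliary problems between oracle calls, and we do not bound that work.

Section~\ref{sec:prob} states the problem and the oracle model. Section~\ref{sec:err} relates primal errors to a duality gap and develops the models on which the method is built. Section~\ref{sec:conv} presents the two methods, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are collected in the appendix.

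\subsection{Notation}

We write $x^{(i)}$ for the $i$th entry of a vector $x$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The unit simplex in $\R^M$ is $\mathcal{S}_M$, the convex hull of $Q$ is $\conv Q$, and the projection onto $Q$ is $\mathcal{P}_Q[\cdot]$. We set $r_+=\max\{r,0\}$. The letter $Z$ always denotes a standard Gaussian vector in $\R^n$. For a unit vector $\nu$ we write $Z_\nu=\nu^TZ$ and $\partial_\nu F=\nu^T\nabla F$. Gradients of Lipschitz functions exist almost everywhere, which suffices inside expectations.

\section{Problem formulation}\label{sec:prob}

As in \cite{LJ}, the problem is
\begin{equation}\label{eq:prob}
\begin{array}{ll}
\underset{x\in\R^n}{\text{minimize}} & f(x)\\
\text{subject to} & g^{(i)}(x)\le0,\quad i=1,\ldots,m,\\
& Ax+b=0,\\
& x\in X.
\end{array}
\end{equation}
Here $X$ is nonempty, closed, and convex, $A\in\R^{p\times n}$, and $f$ and the $g^{(i)}$ are convex and continuous on $X$. The optimal value is $f^\star$. For $u$ in $D=\R^m_+\times\R^p$, let
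\[
\Lag(x,u)=f(x)+\sum_{i=1}^mu^{(i)}g^{(i)}(x)+\sum_{j=1}^pu^{(m+j)}(Ax+b)^{(j)},
\qquad d(u)=\inf_{x\in X}\Lag(x,u).
\]
We measure infeasibility by the largest violation,
\[
\Delta(x)=\max\{0,\;g^{(1)}(x),\ldots,g^{(m)}(x),\;\|Ax+b\|_\infty\}.
\]

Fix a penalty parameter $\Lambda>0$, and put $h=f+\Lambda\Delta$ and $h^\star=\inf_Xh$. The function $h$ is the maximum of the $M=m+2p+1$ convex functions
\[
f,\qquad f+\Lambda g^{(i)},\qquad f\pm\Lambda(Ax+b)^{(j)}.
\]
We call these the \emph{pieces} and denote them by $h_1,\ldots,h_M$. For $w\in\mathcal{S}_M$ we have $\sum_iw^{(i)}h_i=\Lag(\cdot,u(w))$, where $w\mapsto u(w)$ is a linear map of $\mathcal{S}_M$ onto $D_\Lambda=\{u\in D:\|u\|_1\le\Lambda\}$.

A method has access to the problem through two operations.
\begin{itemize}
\item A \emph{Lagrangian call} at $w\in\mathcal{S}_M$ returns a minimizer $\bar x(u(w))$ of $\Lag(\cdot,u(w))$ over $X$, together with the values of all pieces at that point.
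\item An \emph{evaluation} returns the values of all pieces at a chosen convex combination of the minimizers returned so far.
\end{itemize}
No subgradient of $f$ or $g^{(i)}$ is provided, and the set $X$ is not given.

\begin{assumption}\label{asm:main}
For every $u\in D_\Lambda$ the Lagrangian has a minimizer over $X$. All points returned by Lagrangian calls lie in a convex set $X_0\subseteq X$ of diameter at most $R$, on which every piece is $L$-Lipschitz. The numbers $L$ and $R$ are known.
\end{assumption}

If $X$ is compact and the functions are Lipschitz on it, one can take $X_0=X$. Suitable $L$ and $R$ also exist for the problems of \cite{LJ} whenever $f$ is locally Lipschitz, because there the minimizers $\bar x(u)$, $u\in D_\Lambda$, form a bounded set \cite[Sec.~2]{LJ}.

Our goal is to find $\hat x\in X$ and $\hat u\in D_\Lambda$ such that
\begin{equation}\label{eq:gap}
f(\hat x)+\Lambda\Delta(\hat x)-d(\hat u)\le\eps
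\end{equation}
with few Lagrangian calls and few evaluations. Throughout, $0<\eps\le LR$.

\subsection{Comparison with related work}

In this subsection, $\tilde O$ hides logarithmic factors. Cutting-plane methods applied to $d$, with primal recovery by accuracy certificates, use $\tilde O(M)$ Lagrangian calls \cite{NOR10}. Recent work on such methods also concerns the case of few multipliers \cite{FG26}. Clarkson's sampling scheme \cite{Clarkson95} reduces a problem to $\tilde O(n)$ subproblems with $O(n^2)$ constraints each. Solving these by dual cutting planes leads to a count of order $n^3$. Methods based on function values alone use $\tilde O(n^2)$ values \cite{Protasov96,LSV18} and require separate access to $X$. With subgradients of all pieces and a separation oracle for $X$, primal cutting-plane methods use $\tilde O(n)$ calls \cite{NY83}. Theorem~\ref{thm:main} reaches this last count with neither subgradients nor separation. We know of no earlier bound in our model that is nearly linear in $n$ and polylogarithmic in both $M$ and $1/\eps$.

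Several ingredients of our method have precedents. The upper models are inner linearizations in the sense of \cite{Geoffrion70}, kept separately for each piece. The potential combines a logarithm of the gap, as in \cite{Karmarkar84}, with Gaussian averages and a log-determinant, as in Gaussian variational approximation \cite{CB13} and the minimal mean width position \cite{GM00}. Exponents of order $\log M$ are a standard way to suppress the dependence on the number of constraints \cite{PST95,LS14}. The integration by parts in Lemma~\ref{lem:slope} follows the idea of \cite{BKLLS20}, where the movement of a Steiner point is bounded by a loss of mean width. What we add is the ratio \eqref{eq:rho}, which sets a separate scale for each constraint, and the use of one evaluation per iteration to validate all these scales at once.

\section{Primal errors in optimality and feasibility}\label{sec:err}

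We first record what \eqref{eq:gap} implies. The estimates are standard, and the one for $\bar x(\hat u)$ is from \cite[Sec.~3]{LJ}.

\begin{proposition}\label{pro:errors}
Let problem~\eqref{eq:prob} be feasible, and let $\hat x\in X$ and $\hat u\in D_\Lambda$ satisfy \eqref{eq:gap}.
\begin{enumerate}
\item[(a)] We have $f(\hat x)\le f^\star+\eps$ and $\Delta(\hat x)\le(f^\star-\inf_Xf+\eps)/\Lambda$.
\item[(b)] If some $u^\star\in D$ has $d(u^\star)=f^\star$ and $2\|u^\star\|_1\le\Lambda$, then
\[
|f(\hat x)-f^\star|\le\eps,\qquad\Delta(\hat x)\le2\eps/\Lambda,\qquad f^\star-d(\hat u)\le\eps.
\]
\item[(c)] If in addition $f$ is strongly convex on $X$ with parameter $\theta>0$, then $\hat x$ and $\bar x(\hat u)$ are within distance $\sqrt{2\eps/\theta}$ of the optimal solution $x^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:errors}.
\end{proof}

The parameter $\Lambda$ will enter our bounds only through $\log L$. For compact $X$ we may therefore take $\Lambda$ of order $1/\eps$ in part (a), and no optimal multiplier needs to exist.

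Next we bound the pieces from above using known values. For a finite nonempty set $Y\subset X_0$ and $x\in\R^n$, define
\begin{equation}\label{eq:model}
h_i^Y(x)=\min\Bigl\{\sum_{y\in Y}\lambda_yh_i(y)+2L\Bigl\|x-\sum_{y\in Y}\lambda_yy\Bigr\|:\ \lambda\ge0,\ \sum_{y\in Y}\lambda_y=1\Bigr\}.
\end{equation}
Different pieces may use different weights $\lambda$ to represent the same point.

\begin{lemma}\label{lem:model}
Let Assumption~\ref{asm:main} hold. Let $x\in\R^n$, $\hat x=\mathcal{P}_{\conv Y}[x]$, and $r=\|x-\hat x\|$.
\begin{enumerate}
\item[(a)] The function $h_i^Y$ is convex and $2L$-Lipschitz, is at most $h_i$ on $Y$, and does not increase when $Y$ is enlarged.
\item[(b)] We have $h_i^Y(x)\ge h_i(\hat x)+Lr$.
\item[(c)] If $Y'\subseteq Y''\subset X_0$ are finite and $\hat x\in Y'$, then $h_i^{Y'}(x)-h_i^{Y''}(x)\le3Lr$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:model}.
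\end{proof}

The method works with Gaussian averages of these models at two scales. For every convex Lipschitz function $\varphi$, convexity and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\varphi(0)\le\E\varphi(Z/2)\le\tfrac12\bigl(\varphi(0)+\E\varphi(Z)\bigr)\le\E\varphi(Z).
\end{equation}
The following lemma explains the role of evaluations. If a model is accurate at one point near the center, then the difference between its two averages limits how far new data can lower it.

\begin{lemma}\label{lem:anchor}
Let $\varphi^+\le\varphi$ be convex Lipschitz functions on $\R^n$, and put $a=\E\varphi(Z)$ and $c=\E\varphi(Z/2)$. If $\varphi^+(y_0)\ge\varphi(y_0)-\tau$ at some point with $\|y_0\|\le1/3$, then
\[
a-\varphi^+(0)\le6(a-c)+2\tau.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:anchor}.
\end{proof}

The last lemma concerns a function whose average slope along $\nu$ is almost nonnegative and whose average curvature along $\nu$ is at least one. Lowering such a function slightly cannot make it decrease along $\nu$ everywhere.

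\begin{lemma}\label{lem:slope}
Let $\ell\ge5$ and $T=\sqrt{12\ell}$. Let $F^+\le F$ be $e^\ell$-Lipschitz functions on $\R^n$, and let $\nu$ be a unit vector such that
\[
\E\,\partial_\nu F(Z)\ge-\frac1{3T^2},\qquad
\E[Z_\nu\,\partial_\nu F(Z)]\ge1,\qquad
\E(F-F^+)(Z)\le\frac2{5T^2}.
\]
Then $\E[\omega\,\partial_\nu F^+(Z)]\ge0$, where $\omega=1+\mathcal{P}_{[-1,1]}[Z_\nu/T]$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:slope}.
\end{proof}

\section{Primal convergence in dual methods}\label{sec:conv}

\subsection{Primal convergence with evaluations at averages}

Set
\begin{equation}\label{eq:params}
\ell=\ln\frac{200\,nLR}{\eps},\qquad q=\log_2(10^4nM\ell),\qquad\eta=\frac1{12\ell}.
\end{equation}
At iteration $k$ the method holds a finite set $Y_k$ of points with known function values, and a best dual value $d_k$. It chooses a center $x\in\R^n$, an invertible matrix $C\in\R^{n\times n}$, and a gap estimate $t\ge\eps/2$. For such a triple, let
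\[
a_i=\E\,h_i^{Y_k}(x+CZ)-d_k,\qquad c_i=\E\,h_i^{Y_k}(x+CZ/2)-d_k,\qquad s_i=2t-c_i.
\]
We call the triple \emph{admissible} if $s_i>0$ for all $i$. In that case we define
\begin{align}
\rho_i&=\frac{(a_i-t)_+}{s_i},\label{eq:rho}\\
\Psi_k(x,C,t)&=4n\ln t-\ln|\det C|+\frac1q\sum_{i=1}^M\rho_i^q,\label{eq:psi}\\
P_k(x,C,t)&=\|C^{-1}(x-x_{k-1})\|^2+\ln^2(t/t_{k-1}).\label{eq:prox}
\end{align}
The potential $\Psi_k$ favors a small gap and a wide Gaussian on which all models are low. New data can only lower $a_i$ and $c_i$. They therefore preserve admissibility and do not increase any $\rho_i$. The term $P_k$ penalizes moving away from the previous center, near which the pieces have been evaluated.

\begin{algorithm}\label{alg:main}\ \\
\emph{Initialization}:
\begin{enumerate}
\item Make any Lagrangian call, and let $x_0$ be the point returned. Choose $i_0$ with $h_{i_0}(x_0)=h(x_0)$.
\item Make a Lagrangian call with all weight on $i_0$, and let $z_0$ be the point returned. Set $Y_1=\{x_0,z_0\}$, $d_1=h_{i_0}(z_0)$, and $t_0=2LR$.
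\end{enumerate}
\emph{Operation}: For $k=1,2,\ldots$:
\begin{enumerate}\setcounter{enumi}{2}
\item Let $(x_k,C_k,t_k)$ minimize $\Psi_k+\frac\eta2P_k$ over the admissible triples.
\item With $\rho_i$ and $s_i$ taken at this triple, let $w_k\in\mathcal{S}_M$ have entries proportional to $\rho_i^{q-1}(1+\rho_i)/s_i$. If these numbers all vanish, use equal weights.
\item Make a Lagrangian call at $w_k$, obtaining $z_k$. Make an evaluation at $\hat x_k=\mathcal{P}_{\conv Y_k}[x_k]$.
\item Set $Y_{k+1}=Y_k\cup\{z_k,\hat x_k\}$ and $d_{k+1}=\max\{d_k,\sum_iw_k^{(i)}h_i(z_k)\}$.
\item If $h(\hat x_k)\le d_{k+1}+\eps$, stop. Return $\hat x=\hat x_k$ and the multiplier $\hat u$ of a call whose value is $d_{k+1}$.
\end{enumerate}
\end{algorithm}

The set $\conv Y_k$ is the convex hull of the Lagrangian minimizers obtained so far, so the evaluation in Step~5 is allowed. Step~3 uses stored data only. We denote its optimal value by $V_k$.

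\begin{lemma}\label{lem:range}
Under Assumption~\ref{asm:main}, the minimum in Step~3 is attained, and $V_1-V_k\le4n\ell$ at every iteration $k$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:range}.
\end{proof}

The central step of the analysis is that $V_k$ falls by an amount that depends only logarithmically on the problem size.

\begin{lemma}\label{lem:drop}
Under Assumption~\ref{asm:main}, if Algorithm~\ref{alg:main} does not stop at iteration $k$, then
\[
V_{k+1}\le V_k-\frac1{10^4q\ell}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:drop}.
\end{proof}

In outline, the optimality conditions of Step~3 say that the weighted model has almost no average slope and at least unit average curvature in every direction. If the Lagrangian call does not raise the dual value much, it returns a point where the weighted pieces are low. By Lemma~\ref{lem:slope}, the weighted Gaussian average of the models must then fall. This alone is not enough, since the fall could come from a large change in a few pieces of tiny weight. Lemma~\ref{lem:anchor} excludes that possibility.

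\begin{theorem}\label{thm:main}
Consider problem~\eqref{eq:prob} under Assumption~\ref{asm:main}, and let $\ell$ and $q$ be given by \eqref{eq:params}. Algorithm~\ref{alg:main} stops after at most
\begin{equation}\label{eq:count}
1+4\cdot10^4\,nq\ell^2=O\bigl(n\,\ell^2\log(nM\ell)\bigr)
\end{equation}
iterations, each with one Lagrangian call and one evaluation. The output satisfies \eqref{eq:gap}, and $\hat x$ is a weighted average of Lagrangian minimizers.

The bound \eqref{eq:count} also holds if each call returns an arbitrary point of $X_0$, with the exact values of the pieces there, in place of a minimizer.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Together with Proposition~\ref{pro:errors}, the theorem bounds the suboptimality and infeasibility of $\hat x$. Under the conditions of Proposition~\ref{pro:errors}(c), it also bounds the distance of the Lagrangian minimizer $\bar x(\hat u)$ from $x^\star$.

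\begin{remark}\label{rem:weak}
Suppose each call at $w$ only returns some $z\in X_0$ with $\sum_iw^{(i)}h_i(z)\le h^\star+\delta$. Then $d_k\le h^\star+\delta$ for all $k$, and the last part of the theorem gives $h(\hat x)\le h^\star+\delta+\eps$. Thus errors in minimizing the Lagrangian do not accumulate. For $\delta=0$ we speak of a \emph{weak call}. On a feasible problem with $f=0$, a weak call returns a point that satisfies one aggregated constraint. This is the oracle commonly used by multiplicative weights methods \cite{AHK12}.
\end{remark}

\subsection{Primal convergence from dual gradients alone}

Now let $f$ be strongly convex on $X$ with a known parameter $\theta>0$. Then $\bar x(u)$ is unique, $\nabla d(u)$ is the vector of constraint values at $\bar x(u)$, and $f(\bar x(u))=d(u)-\nabla d(u)^Tu$ \cite[Sec.~2]{LJ}. The value and gradient of $d$ therefore determine all pieces at $\bar x(u)$. The next result uses only this information. It makes no evaluations and never inspects a primal point.

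\begin{theorem}\label{thm:pure}
Consider problem~\eqref{eq:prob} under Assumption~\ref{asm:main}, with $f$ strongly convex as above. Let $\eps'=\min\{\eps/4,\;\theta\eps^2/(32L^2)\}$. There is a randomized method that returns $\hat u\in D_\Lambda$ with $d(\hat u)\ge h^\star-\eps$ and computes $d$ and $\nabla d$ at an expected number
\[
O\Bigl(n^2\,\log\frac{2nMLR}{\eps}\,\log\frac{LR}{\eps'}\Bigr)
\]
of points. If some $u^\star\in D_\Lambda$ has $d(u^\star)=f^\star$, then $\|\bar x(\hat u)-x^\star\|\le\sqrt{2\eps/\theta}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pure}.
\end{proof}

The proof applies Clarkson's sampling argument \cite{Clarkson95} to sparse multiplier vectors in place of single constraints. In expectation each round discards half of the remaining candidates, as in the halving algorithm \cite{Littlestone88}.

\section{Lower bounds}\label{sec:lower}

The first bound adapts the classical construction with nested boxes \cite{NY83,BGP17} to primal recovery. The objective and the constraints are fixed linear functions, so evaluations carry no information. Only the set $X$ is hidden.

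\begin{theorem}\label{thm:lower}
Let $n\ge2$, $p=n-1$, and $\Lambda=1$. Consider the feasible problems
\[
\text{minimize }\ x^{(1)}\quad\text{subject to}\quad x^{(2)}=\cdots=x^{(n)}=0,\quad x\in X,
\]
where $X$ is a polytope of diameter at most one. They satisfy Assumption~\ref{asm:main} with $L=\sqrt2$ and $R=1$. Let $J\ge1$ be an integer. Suppose a deterministic method makes at most $pJ$ Lagrangian calls and any number of evaluations, and always returns a point $\hat x\in X$. Then on one of these problems
\[
f(\hat x)+\Delta(\hat x)-f^\star\ge\frac{16^{-J}}{2p}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $\eps\le(8n)^{-2}$, a deterministic method thus needs $\Omega(n\log(1/\eps))$ calls to guarantee \eqref{eq:gap}. Redundant constraints extend this to every $M\ge2n-1$. In this range, \eqref{eq:count} is optimal up to a factor $O(q\ell)$.

The second bound shows that, with weak calls, the evaluations cannot be omitted.

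\begin{proposition}\label{pro:weak}
Let $m\ge3$. Suppose a deterministic method makes at most $m-1$ weak calls and no evaluations, and returns a weighted average $\hat x$ of the points received. Then there is a feasible problem with $n=3$, $f=0$, $p=0$, $\Lambda=1$, $L=\sqrt2m^2$, and $R=2$, and there are valid answers to the calls, such that $\Delta(\hat x)\ge1/m$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

By Remark~\ref{rem:weak}, Algorithm~\ref{alg:main} reaches $\Delta(\hat x)\le1/(2m)$ on these problems with $O(\log^3m)$ weak calls and evaluations.

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{asm:main}, a convex program can be solved to high accuracy with a number of Lagrangian minimizations and function evaluations that is nearly linear in the number of variables and logarithmic in the number of constraints. Up to logarithmic factors, this matches primal cutting-plane methods, which use subgradients and separating hyperplanes. It also matches our deterministic lower bound up to such factors.

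Two questions remain open. For exact Lagrangian calls without evaluations, our bound is quadratic in $n$ and needs strong convexity, and we do not know whether a nearly linear bound holds. Also, Step~3 of Algorithm~\ref{alg:main} is a nonconvex problem involving Gaussian integrals. We have not shown that the iteration count \eqref{eq:count} can be attained in polynomial time.

\section{Appendix}

\subsection{Proof of Proposition~\ref{pro:errors}}\label{app:errors}

Weak duality and \eqref{eq:gap} give $f(\hat x)+\Lambda\Delta(\hat x)\le f^\star+\eps$, which implies (a). Under the hypothesis of (b),
\[
f^\star\le\Lag(\hat x,u^\star)\le f(\hat x)+\tfrac\Lambda2\Delta(\hat x)\le h(\hat x).
\]
Hence $\frac\Lambda2\Delta(\hat x)\le\eps$, $f(\hat x)\ge f^\star-\eps$, and $d(\hat u)\ge h(\hat x)-\eps\ge f^\star-\eps$. For (c), the points $x^\star$ and $\bar x(\hat u)$ minimize the strongly convex functions $\Lag(\cdot,u^\star)$ and $\Lag(\cdot,\hat u)$ over $X$. Therefore
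\begin{align*}
\tfrac\theta2\|\hat x-x^\star\|^2&\le\Lag(\hat x,u^\star)-f^\star\le h(\hat x)-f^\star\le\eps,\\
\tfrac\theta2\|\bar x(\hat u)-x^\star\|^2&\le\Lag(x^\star,\hat u)-d(\hat u)\le f^\star-d(\hat u)\le\eps.
\end{align*}

\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}

The expression minimized in \eqref{eq:model} is jointly convex in $(x,\lambda)$ and $2L$-Lipschitz in $x$. Part (a) follows from this and the definition.

For (b), let $\lambda$ attain the minimum and put $y'=\sum_y\lambda_yy$. By convexity and the Lipschitz condition,
\begin{equation}\label{eq:modellow}
h_i^Y(x)\ge h_i(y')+2L\|x-y'\|\ge h_i(\hat x)-L\|\hat x-y'\|+2L\|x-y'\|.
\end{equation}
Since $y'\in\conv Y$, both $\|\hat x-y'\|$ and $r$ are at most $\|x-y'\|$. This gives (b).

For (c), inequality \eqref{eq:modellow} also holds for $Y''$, with the same $\hat x$ and some $y'\in\conv Y''$. Using $\|\hat x-y'\|\le r+\|x-y'\|$, we get $h_i^{Y''}(x)\ge h_i(\hat x)-Lr$. Since $\hat x\in Y'$, we also have $h_i^{Y'}(x)\le h_i(\hat x)+2Lr$.

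\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

Subtracting the same affine function from $\varphi$ and $\varphi^+$ changes neither the hypotheses nor the conclusion. We may thus assume $\varphi\ge0$ and $\varphi(0)=0$. Then \eqref{eq:jensen} gives $a\le2(a-c)$.

Write $y_0=\|y_0\|\nu$ with $\nu$ a unit vector. We have $\E[Z\mid Z_\nu>0]=\sqrt{2/\pi}\,\nu$ and $\|2y_0\|\le2/3<\sqrt{2/\pi}$. Since $\varphi$ is nondecreasing along rays from the origin, Jensen's inequality yields
\[
\varphi(2y_0)\le\varphi\bigl(\sqrt{2/\pi}\,\nu\bigr)\le\E[\varphi(Z)\mid Z_\nu>0]\le2a.
\]
By convexity, $\varphi^+(0)\ge2\varphi^+(y_0)-\varphi^+(2y_0)\ge-2\tau-2a$. Hence $a-\varphi^+(0)\le3a+2\tau\le6(a-c)+2\tau$.

\subsection{Proof of Lemma~\ref{lem:slope}}\label{app:slope}

For $r\ge0$, the standard normal density at $T+r$ is at most $e^{-T^2/2}$ times its value at $r$. Consequently,
\begin{equation}\label{eq:tails}
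\E(|Z_\nu|-T)_+\le e^{-6\ell},\qquad\E(Z_\nu-T)_+^2\le e^{-6\ell}.
\end{equation}
Since $\ell\ge5$, we also have $T\ge7$ and $e^{-2\ell}\le1/(100T)$.

The variable $T(\omega-1)$ differs from $Z_\nu$ by $(|Z_\nu|-T)_+$ in absolute value. The first two hypotheses and \eqref{eq:tails} therefore give
\begin{equation}\label{eq:slope1}
\E[\omega\,\partial_\nu F]\ge-\frac1{3T^2}+\frac{1-e^{-5\ell}}{T}\ge\frac{0.94}{T}.
\end{equation}

Let $W=F-F^+\ge0$. This function is $2e^\ell$-Lipschitz, so $\operatorname{Var}W(Z)\le4e^{2\ell}$ by the Gaussian Poincar\'e inequality. As $\E W\le1$, we get $(\E W^2)^{1/2}\le3e^\ell$. Note that $0\le\omega\le2$ and that $\omega$ is a nondecreasing function of $Z_\nu$. Gaussian integration by parts, the Cauchy--Schwarz inequality, and \eqref{eq:tails} give
\begin{align*}
\E[\omega\,\partial_\nu W]&=\E[W\,(Z_\nu\omega-\partial_\nu\omega)]\le2\,\E[W\,(Z_\nu)_+]\\
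&\le2T\,\E W+2\,\E[W\,(Z_\nu-T)_+]\le\frac{0.8}{T}+6e^{-2\ell}\le\frac{0.86}{T}.
\end{align*}
Subtracting this from \eqref{eq:slope1} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:range}}\label{app:range}

Rescaling the variables and the function values changes all $\Psi_k$ by the same additive constant and leaves $P_k$ unchanged. In this proof and the next, we may therefore assume $L=R=1$ and $0<\eps\le1$.

The number $d_k$ is a convex combination of the values of the pieces at some point of $X_0$. Hence some piece satisfies $h_i\ge d_k-1$ on all of $X_0$. For this piece, Lemma~\ref{lem:model}(b) gives $h_i^{Y_k}(y)-d_k\ge\|y-x_0\|-2$ for all $y\in\R^n$. An admissible triple has $c_i<2t$, so
\[
\E\|x-x_0+CZ/2\|\le2(1+t).
\]
By convexity of the norm and symmetry of $Z$, the left side is at least $\|x-x_0\|$ and at least $\frac12\E\|CZ\|\ge\frac12\sqrt{2/\pi}\,\|C\|$. Thus
\begin{equation}\label{eq:Cbound}
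\|x-x_0\|\le2(1+t),\qquad\|C\|\le6(1+t).
\end{equation}
It follows that
\begin{equation}\label{eq:psilow}
\Psi_k\ge4n\ln t-n\ln\bigl(6(1+t)\bigr)\ge4n\ln(\eps/2)-n\ln9,
\end{equation}
where the second inequality holds because the middle expression increases with $t$.

The initialization gives $h(x_0)-d_1\le1$. At the triple $(x_0,I/(2\sqrt n),2)$ we therefore have $c_i\le a_i\le1+\E\|Z\|/\sqrt n\le2$. This triple is admissible at every iteration, all its $\rho_i$ vanish, and $P_1=0$ there. Hence $V_1\le4n\ln2+n\ln(2\sqrt n)$. With \eqref{eq:psilow} we obtain
\[
V_1-V_k\le4n\ln(4/\eps)+n\ln(18\sqrt n)\le4n\ell.
\]

It remains to prove attainment. On a sublevel set of $\Psi_k+\frac\eta2P_k$, the variable $t$ is bounded by \eqref{eq:psilow}, and $x$ and $C$ are bounded by \eqref{eq:Cbound}. Then $|\det C|$ is bounded away from zero and each $\rho_i$ is bounded. By \eqref{eq:jensen},
\[
s_i(1+\rho_i)\ge s_i+a_i-t=t+a_i-c_i\ge\eps/2,
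\]
so each $s_i$ is bounded away from zero. The objective is continuous on the admissible triples. Its sublevel sets are therefore compact, and the minimum is attained.

\subsection{Proof of Lemma~\ref{lem:drop}}\label{app:drop}

We keep the normalization $L=R=1$. Write $(x,C,t)=(x_k,C_k,t_k)$, and let $a_i,c_i,s_i,\rho_i$ refer to this triple and to the data $Y_k,d_k$. Note that $\ell>5$ and $\eta<0.017$.

By Lemma~\ref{lem:model}(b) and \eqref{eq:jensen}, every iteration $j$ satisfies
\[
h(\hat x_j)+\|x_j-\hat x_j\|<d_j+2t_j.
\]
For $1\le j\le k$ the method has not stopped, so $h(\hat x_j)>d_{j+1}+\eps$. This gives
\begin{equation}\label{eq:nostop}
\|x_j-\hat x_j\|+(d_{j+1}-d_j)+\eps<2t_j,\qquad1\le j\le k.
\end{equation}
We distinguish three cases.

\medskip\noindent\emph{Case (i): $P_k(x,C,t)\ge1/9$.}
The triple remains admissible, and $P_{k+1}$ vanishes at it. Thus $V_{k+1}\le\Psi_k(x,C,t)\le V_k-\eta/18$, which suffices.

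\medskip\noindent\emph{Case (ii): $d_{k+1}\ge d_k+t/4$.}
By \eqref{eq:nostop}, $7t/8>\eps/2$. The new data lower every $a_i$ and $c_i$ by at least $t/4$. So $(x,C,7t/8)$ is admissible at iteration $k+1$, and none of its ratios \eqref{eq:rho} exceeds the corresponding $\rho_i$. Therefore
\[
V_{k+1}\le V_k-4n\ln(8/7)+\tfrac\eta2\ln^2(8/7)\le V_k-\tfrac12.
\]

\medskip\noindent\emph{Case (iii): $P_k(x,C,t)<1/9$ and $d_{k+1}<d_k+t/4$.}
Put $y_0=C^{-1}(x_{k-1}-x)$. Then $\|y_0\|<1/3$ and $|\ln(t/t_{k-1})|<1/3$. Define
\[
\varphi_i(y)=h_i^{Y_k}(x+Cy)-d_k,\qquad\varphi_i^+(y)=h_i^{Y_{k+1}}(x+Cy)-d_k,
\]
so that $\varphi_i^+\le\varphi_i$. Let $a_i^+=\E\varphi_i^+(Z)$ and $c_i^+=\E\varphi_i^+(Z/2)$. The partial derivatives of $\rho_i^q/q$ with respect to $a_i$, $c_i$, and $t$ are, respectively,
\[
\alpha_i=\rho_i^{q-1}/s_i,\qquad\beta_i=\rho_i^q/s_i,\qquad-(\alpha_i+2\beta_i).
\]
Introduce the convex functions
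\[
G(y)=\sum_i\bigl(\alpha_i\varphi_i(y)+\beta_i\varphi_i(y/2)\bigr),\qquad
F(y)=\sum_i\bigl(\alpha_i\varphi_i(y)+2\beta_i\varphi_i(y/2)\bigr).
\]
Define $G^+$ and $F^+$ with the same coefficients and with $\varphi_i^+$ in place of $\varphi_i$. Finally, let
\[
\Gamma_i=\alpha_i(a_i-a_i^+)+\beta_i(c_i-c_i^+)\ge0,\qquad\Gamma=\sum_i\Gamma_i.
\]
Then $\E(G-G^+)(Z)=\Gamma$ and $\E(F-F^+)(Z)\le2\Gamma$. We proceed in four steps.

\medskip\noindent\emph{Step 1: optimality conditions.}
Gaussian averages of Lipschitz functions are continuously differentiable in $(x,C)$ when $C$ is invertible. By \eqref{eq:nostop}, $t>\eps/2$. The minimizer in Step~3 of the algorithm is thus a stationary point. Perturb it to $(x+Cv,\,C(I+S),\,te^{r})$. Under this perturbation, $P_k$ becomes
\[
\|(I+S)^{-1}(y_0-v)\|^2+\bigl(r+\ln(t/t_{k-1})\bigr)^2.
\]
Differentiating the objective at zero with respect to $v$, $S$, and $r$ gives
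\begin{align}
\E\nabla F(Z)&=\eta y_0,\label{eq:kkt1}\\
\E[\nabla G(Z)^TSZ]&=\tr S+\eta\,y_0^TSy_0\quad\text{for all }S\in\R^{n\times n},\label{eq:kkt2}\\
t\sum_i(\alpha_i+2\beta_i)&=4n+\eta\ln(t/t_{k-1}).\label{eq:kkt3}
\end{align}
In particular the numbers $\alpha_i+\beta_i$ are not all zero, and $w_k$ is proportional to them. For each $i$ we have $\alpha_i(a_i-t)=\rho_i^q=\beta_i(2t-c_i)$. Hence
\begin{equation}\label{eq:level}
\E G(Z)=\sum_i(\alpha_ia_i+\beta_ic_i)=t\sum_i(\alpha_i+2\beta_i)\in[4n-0.01,\;4n+0.01].
\end{equation}

\medskip\noindent\emph{Step 2: $\Gamma>1/(60\ell)$.}
Suppose instead that $\Gamma\le1/(60\ell)$. Put $y_1=C^{-1}(z_k-x)$, and write $y_1=\|y_1\|\nu$ with $\nu$ a unit vector.

We check the hypotheses of Lemma~\ref{lem:slope}, where $T^2=12\ell=1/\eta$. By \eqref{eq:Cbound} and \eqref{eq:level}, the functions $F$ and $F^+$ have Lipschitz constant at most
\[
2\|C\|\sum_i(\alpha_i+\beta_i)\le\frac{60n(1+t)}{t}\le\frac{180n}{\eps}\le e^\ell.
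\]
Equation \eqref{eq:kkt1} gives $\E\,\partial_\nu F\ge-\eta/3$. Equation \eqref{eq:kkt2} with $S=\nu\nu^T$ gives $\E[Z_\nu\partial_\nu G]\ge1$. The function $F-G$ is convex, so its derivative along $\nu$ is nondecreasing in $Z_\nu$, and $\E[Z_\nu\partial_\nu(F-G)]\ge0$. Thus $\E[Z_\nu\partial_\nu F]\ge1$. Lastly, $\E(F-F^+)\le2\Gamma\le2/(5T^2)$. The lemma yields
\begin{equation}\label{eq:slopeuse}
\E[\omega\,\nabla F^+(Z)^Ty_1]\ge0,\qquad\text{where }0\le\omega\le2\text{ and }\E\omega=1.
\end{equation}

Apply the gradient inequality for $\varphi_i^+$ at $Z$ with weight $\alpha_i$, and at $Z/2$ with weight $\beta_i$. Summing over $i$, we find that almost surely
\begin{equation}\label{eq:tangent}
\sum_i(\alpha_i+\beta_i)\varphi_i^+(y_1)\ge G^+(0)-Q+\nabla F^+(Z)^Ty_1,
\end{equation}
where $Q=G^+(0)-G^+(Z)+\nabla G^+(Z)^TZ$. By convexity, $Q\ge0$. Multiply \eqref{eq:tangent} by $\omega$ and take expectations. Using \eqref{eq:slopeuse} and $G^+(0)\le\E G^+(Z)$, we get
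\begin{equation}\label{eq:atz}
\sum_i(\alpha_i+\beta_i)\varphi_i^+(y_1)\ge G^+(0)-2\,\E Q\ge\E G^+(Z)-2\,\E[\nabla G^+(Z)^TZ].
\end{equation}
Integration by parts and \eqref{eq:kkt2} with $S=I$ give
\begin{align*}
\E[\nabla G^+(Z)^TZ]&=\E[\nabla G(Z)^TZ]-\E\bigl[(G-G^+)(Z)\,(\|Z\|^2-n)\bigr]\\
&\le n+\eta/9+n\Gamma\le1.01n.
\end{align*}
Also $\E G^+(Z)\ge4n-0.02$ by \eqref{eq:level}. So the left side of \eqref{eq:atz} is at least $1.9n$.

On the other hand, $z_k\in Y_{k+1}$ implies $\varphi_i^+(y_1)\le h_i(z_k)-d_k$. Since $w_k^{(i)}$ is proportional to $\alpha_i+\beta_i$, the left side of \eqref{eq:atz} is at most
\[
(d_{k+1}-d_k)\sum_i(\alpha_i+\beta_i)\le\frac t4\sum_i(\alpha_i+\beta_i)\le1.01n.
\]
This contradiction proves that $\Gamma>1/(60\ell)$.

\medskip\noindent\emph{Step 3: bounds for a single piece.}
For $k\ge2$ we have $\hat x_{k-1}\in Y_k$. Lemma~\ref{lem:model}(c) and \eqref{eq:nostop} then give
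\[
\varphi_i(y_0)-\varphi_i^+(y_0)\le3\|x_{k-1}-\hat x_{k-1}\|\le6t_{k-1}\le9t.
\]
For $k=1$ the left side is zero, by Lemma~\ref{lem:model}(c) with $Y=\{x_0\}$. Consider a piece with $\rho_i>0$, so that $a_i-c_i+t=s_i(1+\rho_i)$. By \eqref{eq:jensen}, both $a_i^+$ and $c_i^+$ are at least $\varphi_i^+(0)$, and $c_i\le a_i$. Lemma~\ref{lem:anchor} with $\tau=9t$ gives
\begin{equation}\label{eq:single}
\max\{a_i-a_i^+,\;c_i-c_i^+\}\le6(a_i-c_i)+18t\le18s_i(1+\rho_i).
\end{equation}

We also need an upper bound on $\rho_i$. Convexity gives $a_i-c_i\le\frac12\E[\nabla\varphi_i(Z)^TZ]$. Every convex Lipschitz function $\varphi$ has $\E[\nabla\varphi(Z)^TZ]\ge0$, so $\alpha_i(a_i-c_i)\le\frac12\E[\nabla G(Z)^TZ]\le n$. Moreover $\alpha_it\le5n$ by \eqref{eq:level}. Hence
\[
\rho_i^q\le\alpha_is_i(1+\rho_i)=\alpha_i(a_i-c_i+t)\le6n\le2^q,
\]
and $\rho_i\le2$.

\medskip\noindent\emph{Step 4: decrease of the potential.}
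Pieces with $\rho_i=0$ have $\Gamma_i=0$. For the others, write $\Gamma_i=\rho_i^{q-1}\chi_i$. By \eqref{eq:single},
\[
\chi_i=\frac{(a_i-a_i^+)+\rho_i(c_i-c_i^+)}{s_i}\le18(1+\rho_i)^2.
\]
The pieces with $\rho_i<1/2$ thus contribute at most $81M2^{-q}\le1/(120\ell)$ to $\Gamma$. By Step~2, the pieces with $\rho_i\in[1/2,2]$ contribute at least $1/(120\ell)$.

Fix one of the latter, and let $\rho_i^+=(a_i^+-t)_+/(2t-c_i^+)$. A direct calculation gives
\[
\rho_i-\rho_i^+=\min\Bigl\{\rho_i,\ \frac{s_i\chi_i}{s_i+c_i-c_i^+}\Bigr\}.
\]
The first entry is at least $\chi_i/81$, because $\rho/(1+\rho)^2\ge2/9$ on $[1/2,2]$. The second is at least $\chi_i/55$ by \eqref{eq:single}. Therefore
\[
\rho_i^q-(\rho_i^+)^q\ge\rho_i^{q-1}(\rho_i-\rho_i^+)\ge\Gamma_i/81.
\]
The ratios of the remaining pieces do not increase, and replacing $d_k$ by $d_{k+1}$ increases no ratio. We conclude that
\[
V_{k+1}\le\Psi_{k+1}(x,C,t)\le\Psi_k(x,C,t)-\frac1{81\cdot120\,q\ell}\le V_k-\frac1{10^4q\ell}.
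\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If the method does not stop in its first $k$ iterations, Lemmas~\ref{lem:range} and~\ref{lem:drop} give
\[
\frac{k}{10^4q\ell}\le V_1-V_{k+1}\le4n\ell.
\]
This proves \eqref{eq:count}. The proofs of the two lemmas use only that the returned points belong to $X_0$, which gives the last assertion. If the returned points are minimizers, then $d_{k+1}=d(\hat u)$, and the stopping test is \eqref{eq:gap}.

\subsection{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

For $w\in\mathcal{S}_M$, write $h_w=\sum_iw^{(i)}h_i$, $z(w)=\bar x(u(w))$, and $\psi(w)=d(u(w))$. The vector of values of the pieces at $z(w)$ is a supergradient of the concave function $\psi$ at $w$.

For a finite nonempty family $B$ of vectors in $\mathcal{S}_M$, the function $\max_{w\in B}h_w$ is strongly convex. Let $x_B$ be its minimizer over $X$ and $v_B$ its minimum. By the minimax theorem, $v_B=\max_{\conv B}\psi$, and $x_B=z(w)$ for a maximizer $w$. In particular $x_B\in X_0$. The convex sets $\{x\in X:h_w(x)<v_B\}$, $w\in B$, have no common point. By Helly's theorem, some subfamily $B'$ with at most $n+1$ members has $v_{B'}=v_B$. We call it a basis of $B$.

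\medskip\noindent\emph{Candidates.}
Make one call, with minimizer $z$, and discard all pieces with $h_i(z)<h(z)-2LR$. These pieces are nowhere maximal on $X_0$. The maximum of the remaining pieces is minimized in $X_0$, so its minimum is still $h^\star$. From now on we use only the remaining pieces. Their values on $X_0$, and hence the values of $\psi$, lie in an interval of length $4LR$.

Let $J=\lceil4(n+1)LR/\eps\rceil$. Let $\mathcal{N}$ be the set of weight vectors with at most $n+1$ nonzero entries, all multiples of $1/J$. Then $|\mathcal{N}|\le(M(J+1))^{n+1}$. A basis of the family of coordinate vectors shows that $\psi$ has a maximizer $w^\star$ with at most $n+1$ nonzero entries. Rounding it gives $w^\circ\in\mathcal{N}$ with $\|w^\circ-w^\star\|_1\le(n+1)/J$. Hence
\begin{equation}\label{eq:grid}
\psi(w^\circ)\ge h_{w^\star}(z(w^\circ))-2LR\,\|w^\circ-w^\star\|_1\ge h^\star-\eps/2.
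\end{equation}

\medskip\noindent\emph{The method.}
Start with $\mathcal{V}=\mathcal{N}$, and repeat the following round until $\mathcal{V}$ is empty.
\begin{enumerate}
\item Draw a family $B$ of $2n+1$ independent uniform samples from $\mathcal{V}$.
\item Find $\tilde w\in\conv B$ with $\psi(\tilde w)\ge v_B-\eps'$.
\item Delete from $\mathcal{V}$ every $w$ with $h_w(z(\tilde w))\le\psi(\tilde w)+\eps/2$.
\end{enumerate}
Return $\hat u=u(\tilde w)$ for the $\tilde w$ with the largest value of $\psi$. In the round where $w^\circ$ is deleted, $\psi(w^\circ)\le h_{w^\circ}(z(\tilde w))\le\psi(\tilde w)+\eps/2$. By \eqref{eq:grid}, $d(\hat u)\ge h^\star-\eps$.

\medskip\noindent\emph{Cost of a round.}
The center of gravity method maximizes a concave function with range of length $\Omega$, over a compact convex set of dimension $r$, to accuracy $\eps'$ with $O(r\log(\Omega/\eps'))$ values and supergradients \cite[Sec.~2.1]{Bubeck15}. Here $r\le2n$ and $\Omega=4LR$. A round therefore costs $O(n\log(LR/\eps'))$ calls.

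\medskip\noindent\emph{Number of rounds.}
Strong convexity gives $\frac\theta2\|z(\tilde w)-x_B\|^2\le h_{\tilde w}(x_B)-\psi(\tilde w)\le\eps'$. Every $w$ with $h_w(x_B)\le v_B$ thus satisfies
\[
h_w(z(\tilde w))\le\psi(\tilde w)+\eps'+L\sqrt{2\eps'/\theta}\le\psi(\tilde w)+\eps/2,
\]
and is deleted. Now add one more independent uniform sample $w$ to $B$, obtaining a family $\hat B$ with $2n+2$ members. If $h_w(x_B)>v_B$, then $v_B<v_{\hat B}$, because $x_B$ is the unique minimizer for $B$. A member whose removal lowers $v_{\hat B}$ belongs to every basis of $\hat B$, so there are at most $n+1$ such members. By symmetry, the added sample is one of them with probability at most $1/2$.

Each round thus halves $|\mathcal{V}|$ in expectation. The probability that $\mathcal{V}$ is nonempty after $j$ rounds is at most $2^{-j}|\mathcal{N}|$, so the expected number of rounds is at most $\log_2|\mathcal{N}|+3$. This proves the bound on the number of calls.

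Finally, if $u^\star\in D_\Lambda$ has $d(u^\star)=f^\star$, then $h^\star=f^\star$. The last inequality of Appendix~\ref{app:errors} then gives the distance bound.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $j\ge1$, let $\lambda_j=4^{-j}$ and $r_j=4^{-j}/p$. Let $\gamma_1=0$ and $\gamma_{j+1}=\gamma_j+\lambda_jr_j/2$. Given sign vectors $\sigma_j\in\{-1,1\}^p$, put $o_0=0$ and $o_j=o_{j-1}+r_j\sigma_j$. The \emph{points of level $j$} are
\[
\bigl(-\gamma_j\pm\lambda_jo_j^{(i)},\ \mp\lambda_je_i\bigr)\in\R\times\R^p,\qquad i=1,\ldots,p,
\]
where $e_i$ is the $i$th coordinate vector. All have norm less than $1/2$. Let $X_j$ be the convex hull of the points of levels $1,\ldots,j$. It contains the feasible point $(-\gamma_j,0)$. The smallest value of $\Lag(\cdot,u)$ over the points of level $j$ is $-\phi_j(u)$, where
\[
\phi_j(u)=\gamma_j+\lambda_j\|u-o_j\|_\infty.
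\]

Suppose that $r=\|u-o_j\|_\infty\ge r_j$. Then $\|u-o_{j+1}\|_\infty\ge r_{j+1}$ and
\[
\phi_{j+1}(u)\le\gamma_j+\tfrac12\lambda_jr_j+\tfrac14\lambda_j(r+r_j/4)\le\phi_j(u).
\]
By induction, $\phi_l(u)\le\phi_j(u)$ for all $l>j$.

We fix the signs while the method runs. The $j$th block of $p$ calls fixes $\sigma_j$, one entry per call. At a call with multiplier $u$, choose the index $i$ that maximizes $|u^{(i)}-o_{j-1}^{(i)}|$ among the entries not yet fixed. Choose $\sigma_j^{(i)}$ so that
\[
|u^{(i)}-o_j^{(i)}|=|u^{(i)}-o_{j-1}^{(i)}|+r_j.
\]
Whatever signs are chosen later, $\|u-o_j\|_\infty$ is at least $r_j$ and is attained at an entry that is already fixed. Among the points determined so far, return one with the smallest Lagrangian value. By the previous paragraph, it minimizes $\Lag(\cdot,u)$ over the points of all levels.

When the method stops, fix the remaining signs arbitrarily. All answers came from levels at most $J$, so they are valid for both $X_J$ and $X_{J+1}$. The output is the same for these two problems, and hence $\h)at x\in X_J$.

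For $j<J$ we have $\phi_j(o_J)\le\gamma_j+\lambda_jr_j/3\le\gamma_J$, and $\phi_J(o_J)=\gamma_J$. Since $\|o_J\|_1\le1/3$, it follows that $h(\hat x)\ge\Lag(\hat x,o_J)\ge-\gamma_J$. The problem with $X=X_{J+1}$ has $f^\star\le-\gamma_{J+1}$. On that problem,
\[
h(\hat x)-f^\star\ge\gamma_{J+1}-\gamma_J=\frac{16^{-J}}{2p}.
\]

\subsection{Proof of Proposition~\ref{pro:weak}}\label{app:weak}

Let $z_j=(\cos(2\pi j/m),\,\sin(2\pi j/m),\,1)$ and $X=\conv\{0,z_1,\ldots,z_m\}$. Then $z_j^Tz_j=2$, and $z_j^Tz_l\le2-8/m^2$ for $l\ne j$. For an index $i^\star$ to be chosen later, define $g^{(i^\star)}(x)=x^{(3)}/m$ and
\[
g^{(i)}(x)=\max\Bigl\{-1,\ \max_{j\ne i}\Bigl(\frac1m+m^2(z_j^Tx-2)\Bigr)\Bigr\},\qquad i\ne i^\star.
\]
These functions are convex and $\sqrt2m^2$-Lipschitz, and $X$ has diameter at most $2$. The origin is feasible, so $h^\star=0$. For $j\ne i^\star$, the constraint values at $z_j$ are $-1$ for constraint $j$ and $1/m$ for all others. They do not depend on $i^\star$.

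Answer a call with multiplier $u$ by the point $z_j$ and these values, where $u^{(j)}$ is a largest entry of $u$. The Lagrangian value is at most $-u^{(j)}+\|u\|_1/m\le0$, so the answer is valid as long as $j\ne i^\star$. After at most $m-1$ calls some index has not been used, and we take it as $i^\star$. Every weighted average $\hat x$ of the answers has $\hat x^{(3)}=1$, and so $g^{(i^\star)}(\hat x)=1/m$.

\end{document}
```

Correction: in the proof of Theorem 5.1, `$\h)at x\in X_J$` should read `$\hat x\in X_J$`.
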